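# A fourth-root law for output feedback stochastic control of Lyapunov stable plants with hard control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a hard input bound must exceed the root-mean-square (RMS) input of a linear controller in order to retain that controller's performance. The plant is Lyapunov stable, with $d$ states, $m$ inputs, Gaussian noise and a stationary Kalman filter. For every stabilizing linear feedback with RMS input $s$, we construct a causal output feedback whose long-run mean-square cost is larger by a factor of at most $1+\varepsilon$, and whose input never exceeds
$$c_0\sqrt m\,d^{1/4}\log^{3/2}(3dm\chi/\varepsilon)\,s .$$
Here $c_0$ is an absolute constant and $\chi$ is the condition number of a Lyapunov matrix relative to the state weight. No time constant, controllability margin or noise level enters this factor. The exponent $1/4$ is optimal, already for one input, a normal system matrix and $\chi=1$.

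**Keywords:** stochastic control, Kalman filter, constrained control, Hankel operators.

## 1. Introduction

LQG theory gives the exact trade-off between the variance of the state and the variance of the input. An actuator, however, limits the peak of the input, and under Gaussian noise the input of a linear controller is unbounded. Stochastic predictive control meets this difficulty by saturating the innovation feedback of van Hessem and Bosgra [1]. This article determines, up to logarithms and for a fixed number of inputs, the worst-case price of replacing the variance constraint by the hard one.

For Lyapunov stable plants, stability is well understood. Mean-square boundedness under state feedback was obtained in [2] for large control authority and in [3] for any positive authority. Hokayem et al. [4] treated output feedback above a threshold on the authority. Mishra, Chatterjee and Quevedo [5] removed that threshold, and plotted the empirical mean square against the authority. Their results leave open how close to LQG performance a bounded controller can come.

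Less is known about performance. The estimates in [6, 7, 8] have plant-dependent constants. The semidefinite bound of Wang and Boyd [9] limits the cost from below, with no guarantee on the gap. Stochastic linearization [10] gives an approximation. None of these works compares the hard-constrained and variance-constrained problems uniformly over plants.

We prove such a comparison. Fix the number of inputs, and consider plants for which $\chi$ is at most polynomial in $d$. These include all plants with $\|A\|\le1$ and unit state weight, such as the numerical example of [5]. In the worst case over this class, the required ratio of hard bound to RMS input is $d^{1/4}$, up to logarithms. An invariant ellipsoid gives only $d^{1/2}$. In the other direction, neither a fixed nor a logarithmic multiple of the RMS input suffices for all these plants.

The exponent has the following origin. We split the frequency axis into $G$ channels, each meeting about $d/G$ resonances of the plant. Adding the channel amplitudes costs a factor $\sqrt G$. To turn a channel down without exciting its resonances, we use about $d/G$ small steps, each triggered by a rarer event than the last. The final step occurs at about $\sqrt{d/G}$ standard deviations. The two costs balance at $G=\sqrt d$.

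Several ingredients have precedents. Yu and Ho [11] share a disturbance among linear controllers according to its magnitude; our assignment depends on the controllers' states. Bounds on impulse responses through Hankel singular values are due to Boyd and Doyle [12], and the dyadic form used here belongs to Peller's theory [13]. Our gate rests on the observation of Coifman and Rochberg [14] that the logarithm of a maximal function has bounded mean oscillation. The lower bound uses Riesz products, as in the classical proof of Sidon's theorem [15].

The problem is set up in §2. The components of the policy are described in §3, and §4 treats stability. The controller and the main theorems are in §5, and the extremal plants are in §6. We conclude in §7. Proofs are in the Appendix.

Vectors carry the Euclidean norm, and $\|x\|_Q^2=x^\top Qx$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants implied by $\lesssim$ and $O(\cdot)$ are absolute. Signals vanish at negative times.

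A *filter* is a causal, stable, finite-dimensional, linear time-invariant map. We identify it with $\Phi(z)=\sum_{i\ge0}\Phi_iz^i$, where $z$ is the delay, and write $\|\Phi\|_\infty$ for its largest norm on the unit circle. Its *order* is the least dimension of a state, updated by the current input, of which the current output is a linear function. Its Hankel operator is $\Gamma_\Phi=\Pi_+\Phi\Pi_-$, where $\Pi_+$ and $\Pi_-$ project $L^2$ of the circle onto the nonnegative and negative powers of $z$.

## 2. Dynamics and objective function

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\varsigma_t,$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. A policy chooses $u_t$ as a measurable function of $y_0,\dots,y_t$, subject to
$$\|u_t\|\le u_{\max}\quad\text{almost surely, for all }t. \tag{1}$$
This ball lies inside the box used in [5], and equals it when $m=1$. We assume the following.

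- **(A1)** The pair $(A,B)$ is stabilizable.
- **(A2)** The vectors $x_0,w_t,\varsigma_t$ are independent, centred and Gaussian. The noise covariances are constant and may be singular. The Kalman filter is stationary, that is, the covariance of $x_t-\mathbb E[x_t\mid y_0,\dots,y_{t-1}]$ is the same for all $t\ge0$.
- **(A3)** The matrix $A$ is Lyapunov stable.

Fix a weight $Q\succ0$, and let $\chi\ge1$ be the least number for which some $Z$ satisfies
$$A^\top ZA\preceq Z,\qquad Z\preceq Q\preceq\chi Z .$$
It is finite by (A3). It equals $1$ when $Q=I$ and $\|A\|\le1$.

Let $\hat x_t=\mathbb E[x_t\mid y_0,\dots,y_t]$. The difference $\mathbb E\|x_t\|_Q^2-\mathbb E\|\hat x_t\|_Q^2$ is a constant that no policy affects. We therefore define the *cost* of a policy as
$$\limsup_{t\to\infty}\frac1t\sum_{r<t}\mathbb E\|\hat x_r\|_Q^2 .$$

When $A+BK$ is Schur stable, let $J_K$ be the cost of $u=K\hat x$ and $s_K^2$ its stationary value of $\mathbb E\|u\|^2$. The quantities to be compared are
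$$S(J)=\inf\{s_K: J_K\le J\},\qquad U(J)=\inf\{u_{\max}:\text{some policy obeying (1) has cost}\le J\}.$$
The function $S$ is the LQG trade-off curve. Since linear feedback is optimal under a variance constraint, $S(J')\le U(J)$ for $J'>J$. Our subject is the reverse inequality.

## 3. Output feedback policies

### 3.1 Estimator

By (A2),
$$\hat x_t=A\hat x_{t-1}+Bu_{t-1}+\nu_t,\qquad t\ge0, \tag{2}$$
where the $\nu_t$ are independent $N(0,W)$ vectors. They are computed from the observations and do not depend on the policy. We call them innovations.

If $v$ is the output of a filter $\Phi$ with inputs in $\mathbb R^d$, put $\operatorname{rms}(v)^2=\sum_i\|\Phi_iW^{1/2}\|_F^2$. This is the stationary mean square that $v$ would have if the filter received every innovation.

### 3.2 Control policy class

A policy consists of *levels* $k=0,1,2,\dots$. Each innovation is sent to one level $k_t$, and level $k$ receives $\nu^k_t=\nu_t\mathbf 1\{k_t=k\}$. Level $k$ produces a pair $(x^k,u^k)$ with
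$$x^k_t=Ax^k_{t-1}+Bu^k_{t-1}+\nu^k_t. \tag{3}$$
We apply $u=\sum_ku^k$, so that $\hat x=\sum_kx^k$.

Each level *monitors* at most three filters fed by $\nu^k$. Complex signals are regarded here as real ones of twice the dimension. For a monitored filter of order $n$, discard the states that $\nu$ cannot reach. Choose coordinates in which the stationary state covariance under $\nu$ is $I/(3n)$. By the Lyapunov equation, the transition matrix is then a contraction. Stacking these states gives
$$\sigma^k_t=\Psi_k\sigma^k_{t-1}+E_k\nu^k_t,\qquad\|\Psi_k\|\le1,\qquad\operatorname{rms}(\sigma^k)\le1 .$$
Given positive thresholds $\rho_k\to\infty$, set
$$k_t=\min\bigl\{k:\ \|\Psi_k\sigma^k_{t-1}\pm E_k\nu_t\|\le\rho_k\ \text{for both signs}\bigr\}. \tag{4}$$
Testing both signs keeps every $\nu^k_t$ conditionally symmetric.

**Lemma 1.** *Almost surely every $k_t$ is finite, and the following hold.*

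1. *An output $v$ of order $n$ monitored at level $k$ satisfies $\|v_t\|\le\sqrt{3n}\,\rho_k\operatorname{rms}(v)$.*
2. *For convex $h\ge0$,*
$$\mathbb E\,h(\nu^k_0,\dots,\nu^k_t)\le\mathbb E\,h(\nu^k_0,\dots,\nu^k_{t-1},\nu_t)\le\mathbb E\,h(\nu_0,\dots,\nu_t).$$
3. *The output $v$ of any filter fed by $\nu^k$ satisfies $\mathbb E\|v_t\|^2\le\operatorname{rms}(v)^2$. For $k\ge1$ it also satisfies $\mathbb E\|v_t\|^2\le3e^{-\rho_{k-1}^2/8}\operatorname{rms}(v)^2$.*

### 3.3 Filter bank and gate

Level $0$ needs two further components. Put $I_0=\{0,1\}$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge1$. For a filter $\Phi$ and a signal $v$, define
$$b_j(\Phi)=\Bigl(2^{j+1}\sum_{i\in I_j}\|\Phi_i\|^2\Bigr)^{1/2},\qquad\langle v\rangle_{j,t}=\Bigl(2^{-j-1}\sum_{0\le i<2^{j+1}}\|v_{t-i}\|^2\Bigr)^{1/2}.$$
By Cauchy–Schwarz, $\sum_i\|\Phi_i\|\le\sum_jb_j(\Phi)$.

**Lemma 2 (filter bank).** *Let $T$ be an $m\times m$ filter with $T_0=0$, $\|T\|_\infty\le2$, $\|\Gamma_T\|\le1$ and $\operatorname{rank}\Gamma_T\le d$. Let $\ell\ge\log(3d)$. Then $\sum_i\|T_i\|\lesssim d$. Moreover, there are complex scalar filters $p_g,q_g$, $1\le g\le G$, with $G\lesssim\sqrt d\,\ell$, and a finite Blaschke product $\beta$ with real coefficients, such that:*

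1. *on the unit circle, $\sum_gp_g^2q_g=\beta$, $|p_g|\le1$ and $\sum_g|q_g|\lesssim1$;*
2. *$\beta$ and every $q_g$ have degree $\lesssim\sqrt d\,\ell^2$;*
3. *$\sum_jb_j(p_g^2)\lesssim\ell$ and $\sum_jb_j(p_g^2T)\lesssim(\sqrt d+m)\ell$ for every $g$.*

Given a positive sequence $(f_t)_{t\ge0}$ and an integer $H\ge1$, define the *gate*
$$\theta_t=\psi(Y_t),\qquad Y_t=\max_{0\le r\le t}\frac{f_r+\dots+f_t}{t-r+1},\qquad\psi(y)=\min\Bigl\{1,\Bigl(1-\frac{\log y}H\Bigr)_+\Bigr\}. \tag{5}$$
Seen from any instant, the past of the gate is nearly monotone on all time scales at once.

**Lemma 3 (gate).**

1. *We have $\#\{0\le r<t:\theta_r<1\}\le\sum_{r<t}f_r$. If $\theta_t>0$, then $f_t<e^H$.*
2. *Let $\delta H\ge2$ and $\eta=6(H+1)e^{-\delta H}$. Fix $t$, and suppose that $t^\circ=\max\{r\le t:\theta_r>0\}$ exists. There is a nonincreasing $\theta^\flat:\{0,\dots,t\}\to[0,1]$, vanishing after $t^\circ$, such that $\theta^\flat\ge\theta$ and*
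$$\#\{r:\ t-r\in I_j,\ \theta^\flat_r-\theta_r>\delta\}\le2^{j+1}\eta\qquad\text{for all }j.$$

## 4. Stability

Fix $\varepsilon\in(0,1]$ and a gain $K$ with $F=A+BK$ Schur stable. Put
$$M=3dm\chi/\varepsilon,\qquad\ell=\log M .$$
If $s_K=0$, the zero input reproduces this feedback, so assume $s_K>0$. Choose coordinates with $Z=I$, and rescale the state and the input so that $J_K=s_K=1$. With $\Sigma=F\Sigma F^\top+W$, we then have
$$\|A\|\le1,\qquad I\preceq Q\preceq\chi I,\qquad\operatorname{tr}\Sigma\le1,\qquad\operatorname{tr}K\Sigma K^\top=1. \tag{6}$$

For $\lambda\ge1$, let $P$ and $K_\lambda$ be the Riccati solution and the optimal gain for the stage cost $\|x\|^2+\lambda\|u\|^2$. Put $F_\lambda=A+BK_\lambda$ and $D=(I+B^\top PB/\lambda)^{1/2}\succeq I$. Completing the square gives
$$\|x\|^2+\lambda\|u\|^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\lambda\|D(u-K_\lambda x)\|^2. \tag{7}$$
Define filters $\mathcal X$ and $T$ by
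$$(\mathcal Xv)_t=F_\lambda(\mathcal Xv)_{t-1}+BD^{-1}v_{t-1},\qquad T=K_\lambda\mathcal X .$$

**Lemma 4.** *Under (6):*

1. *$\|K_\lambda\|\le\|DK_\lambda\|\le\sqrt{d/\lambda}$.*
2. *$\|\mathcal X\|_\infty\le\sqrt\lambda$ and $\|D^{-1}+T\|_\infty\le1$. In particular, $T$ satisfies the hypotheses of Lemma 2.*
3. *Let $W'\succeq0$, and suppose that the solution of $\Sigma'=F\Sigma'F^\top+W'$ satisfies $\Sigma'\preceq\Sigma$. Driven by white noise of covariance $W'$, the loop $u=K_\lambda x$ satisfies $\mathbb E\|x\|^2+\lambda\mathbb E\|u\|^2\le3\sqrt{d\lambda}$ in steady state.*

For $k\ge1$, level $k$ applies and monitors $u^k=K_{\lambda_k}x^k$. We take
$$\lambda_k=16^kd^3\quad(k\ge1),\qquad\rho_k^2=64\ell+32k\quad(k\ge0).$$
Lemma 4(3) gives $\operatorname{rms}(x^k)\le\sqrt3\,d\,2^k$ and $\operatorname{rms}(u^k)\le\sqrt{3/d}\;2^{-k}$. Lemma 1 then yields, for all $t$,
$$\sum_{k\ge1}\|u^k_t\|\le\sum_{k\ge1}3\rho_k2^{-k}\lesssim\sqrt\ell, \tag{8}$$
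$$\sum_{k\ge1}\bigl(\mathbb E\|x^k_t\|_Q^2\bigr)^{1/2}\le3\sqrt\chi\,d\sum_{k\ge1}2^ke^{-\rho_{k-1}^2/16}\le\frac\varepsilon9. \tag{9}$$

The higher levels thus absorb whatever level $0$ refuses, at little cost. If level $0$ simply applied and monitored $Kx^0$, we would obtain an input bound of order $\sqrt{d\ell}$. The next section replaces that choice.

## 5. Main results

Let $c_1,c_2,c_3$ be large absolute constants, fixed in the Appendix, and put
$$\lambda=M^{c_1},\qquad L=c_2\ell,\qquad\delta=\frac1{\sqrt d+m},\qquad H=\lceil c_3\ell/\delta\rceil .$$
From now on $D,\mathcal X,T$ refer to this $\lambda$, and $p_g,q_g,\beta$ come from Lemma 2. Level $0$ has three parts.

*Linear signals.* Let $\xi_t=F\xi_{t-1}+\nu^0_t$ and $\xi^\circ_t=F_\lambda\xi^\circ_{t-1}+\nu^0_t$. Define
$$\zeta=D(K-K_\lambda)\xi,\qquad\zeta^{\rm late}=D(K-K_\lambda)\beta(F)\xi,\qquad\zeta^{\rm early}=\zeta-\beta\zeta^{\rm late},\qquad\zeta^g=q_g\zeta^{\rm late}.$$
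Then
$$\xi=\xi^\circ+\mathcal X\zeta,\qquad\zeta=\zeta^{\rm early}+\sum_gp_g^2\zeta^g. \tag{10}$$
The filter bank delays its input by the all-pass filter $\beta$, so it is fed the prediction $\zeta^{\rm late}$. The remainder $\zeta^{\rm early}$ bypasses the bank. It has low order, which makes an ellipsoid adequate for it.

*Monitors.* The three monitored outputs are
$$\zeta^{\rm early},\qquad(\zeta^g)_{g\le G},\qquad\bigl(\xi^\circ,\ \mathcal X\zeta^{\rm early},\ (\mathcal X\zeta^g)_{g\le G}\bigr).$$

*Gated input.* Put
$$X_t=\sum_g\sum_j\bigl(b_j(p_g^2)+\delta\,b_j(p_g^2T)\bigr)\langle\zeta^g\rangle_{j,t},\qquad f_t=\exp\bigl(\sqrt H\,X_t/L-3H\bigr), \tag{11}$$
and let $\theta$ be the gate (5). Writing $\theta\zeta^g$ for the pointwise product, set
$$v=\zeta^{\rm early}+\operatorname{Re}\sum_gp_g^2(\theta\zeta^g),\qquad x^0=\xi^\circ+\mathcal Xv,\qquad u^0=K_\lambda x^0+D^{-1}v. \tag{12}$$
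This pair is causal and satisfies (3). If $\theta\equiv1$, it reduces to $x^0=\xi$ and $u^0=K\xi$.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Assume (A1)–(A3), let $\varepsilon\in(0,1]$, and let $A+BK$ be Schur stable. Then the policy above has cost at most $(1+\varepsilon)J_K$, satisfies $\sup_t\mathbb E\|x_t\|^2<\infty$, and obeys (1) with*
$$u_{\max}=c_0\sqrt m\,d^{1/4}\log^{3/2}(3dm\chi/\varepsilon)\;s_K .$$
*Consequently, for every $J>0$,*
$$U\bigl((1+\varepsilon)J\bigr)\le c_0\sqrt m\,d^{1/4}\log^{3/2}(3dm\chi/\varepsilon)\;S(J).$$

By Lemma 4(3), stabilizing gains with arbitrarily small $s_K$ exist. Theorem 1 therefore gives mean-square boundedness, with a performance guarantee, for every positive $u_{\max}$.

**Theorem 2.** *For every $n\ge2$ there are single-input plants satisfying (A1)–(A3), with $\|A\|\le1$, and a level $J$ with $0<S(J)<\infty$, of each of the following kinds.*

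1. *$d=2n^2$, $A$ is normal, $Q=I$ (so $\chi=1$), and $U(2J)\ge d^{1/4}S(J)/210$.*
2. *$d=4n+1$, $Q\succ0$ depends on $n$, and $U(2J)\ge d^{1/2}S(J)/400$.*

Part 1 shows that the exponent $1/4$ is optimal. Part 2 shows that $\chi$ cannot be removed from Theorem 1. Both theorems are proved in the Appendix.

## 6. Examples

Let $\omega_j=\Lambda^{j-n}$ for $1\le j\le n$, where $\Lambda\ge8$. The sums $\sum_j\epsilon_j\omega_j$ with $\epsilon_j\in\{0,\pm1\}$ are distinct and lie in $(-\pi,\pi)$. Let $\Omega$ be the set of those with at least two nonzero terms.

Let $A_o$ be block diagonal with the planar rotations through $\omega_1,\dots,\omega_n$, and let $b=(1,0,\dots,1,0)^\top\in\mathbb R^{2n}$. Given a Schur stable single-input system $(A_s,B_s)$, a weight $Q_s\succ0$ and $h>0$, consider
$$A=\begin{bmatrix}A_o&0\\0&A_s\end{bmatrix},\quad B=\begin{bmatrix}hb\\B_s\end{bmatrix},\quad W=\begin{bmatrix}hI&0\\0&0\end{bmatrix},\quad Q=\begin{bmatrix}I&0\\0&Q_s\end{bmatrix}.$$
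The state $(x^o,x^s)$ is observed exactly, and $x_0$ and $w_t$ have covariance $W$. Put
$$\gamma(\omega)=\bigl\|Q_s^{1/2}(e^{\mathrm i\omega}I-A_s)^{-1}B_s\bigr\| .$$

**Lemma 5.** *Suppose that $\gamma(\omega_j)\le1$ for all $j$, and that $\gamma\ge2000\cdot3^n$ on $\Omega$. Then, for all sufficiently small $h$,*
$$S(10n)\le\sqrt{3n}\qquad\text{and}\qquad U(20n)\ge n/100 .$$
*The second bound holds even for inputs that know the noise in advance.*

The oscillators require $n$ tones of amplitude about one, whose sum has RMS value about $\sqrt n$. Its rare peaks have height about $n$. Flattening them creates tones in $\Omega$, which the stable part amplifies.

**Example 1.** Take $Q_s=I$. For each $i<j$ and each sign, give $A_s$ a block equal to $1-\omega_i/\Lambda$ times the rotation through $\omega_j\pm\omega_i$, with input vector $\frac{\omega_i}{2n}(1,0)^\top$. Then $d=2n^2$. A block with eigenvalues $a,\bar a$ contributes
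$$\frac{\omega_i^2}{8n^2}\bigl(|e^{\mathrm i\omega}-a|^{-2}+|e^{\mathrm i\omega}-\bar a|^{-2}\bigr)$$
to $\gamma(\omega)^2$. At any $\omega_l$, both distances are at least $(2/\pi-1/\Lambda)\omega_i\ge\omega_i/2$. Hence $\gamma(\omega_l)^2\le n(n-1)/n^2\le1$.

Let $\omega\in\Omega$, and let $j>i$ be its two largest active indices. Then $|\omega|$ is within $2\omega_i/\Lambda$ of one of $\omega_j\pm\omega_i$, so one of the distances is at most $3\omega_i/\Lambda$. Thus $\gamma(\omega)\ge\Lambda/(9n)$, and Lemma 5 applies for large $\Lambda$. ∎

**Example 2.** Let $x^s_t=(u_{t-1},\dots,u_{t-2n-1})$, so that $d=4n+1$. Let $c$ be the coefficient vector of $c(z)=\prod_j(1-2z\cos\omega_j+z^2)$, and take $Q_s=I/(2n+1)+\Lambda'cc^\top$. Then $\gamma(\omega)^2=1+\Lambda'|c(e^{\mathrm i\omega})|^2$, and Lemma 5 applies for large $\Lambda'$. ∎

## 7. Epilogue

Consider Lyapunov stable plants with Gaussian noise, a stationary Kalman filter, a fixed number of inputs and polynomially bounded $\chi$. For these plants, the worst-case ratio of required peak authority to LQG RMS input is $d^{1/4}$, up to logarithms. The exact logarithmic factor and the sharp dependence on $m$ remain open. The policy is explicit but uses the whole observation history, and we make no claim about its online complexity. A finite-memory or receding horizon controller with the same guarantee would be of interest.

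## Appendix

We use four standard facts.

- *Fejér–Riesz.* A nonnegative trigonometric polynomial is the squared modulus of a polynomial of the same degree without zeros in the open unit disc.
- *One-sided maximal inequality.* For summable $f\ge0$ and $Y$ as in (5), $\#\{t:Y_t>a\}\le a^{-1}\sum_tf_t$.
- *Gaussian concentration.* An $L$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{aX}\le e^{a\mathbb EX+a^2L^2/2}$.
- *Pinching.* The nuclear norms of submatrices with pairwise disjoint row sets and pairwise disjoint column sets sum to at most the nuclear norm of the matrix.

### Proof of Lemma 1

At each time only finitely many $\sigma^k$ are nonzero. Also $\|E_kW^{1/2}\|\le1$, so $\|E_k\nu_t\|$ is almost surely bounded in $k$. Since $\rho_k\to\infty$, $k_t$ is finite.

By (4) and $\|\Psi_k\|\le1$, we always have $\|\sigma^k_t\|\le\rho_k$. In the chosen coordinates, the output matrix of $v$ has Frobenius norm $\sqrt{3n}\operatorname{rms}(v)$. This proves part 1.

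Given the past, the event $\{k_r=k\}$ is invariant under $\nu_r\mapsto-\nu_r$. For a convex function $h_1$ we have $2h_1(0)\le h_1(\nu_r)+h_1(-\nu_r)$, so the conditional mean of $h_1(\nu^k_r)$ is at most that of $h_1(\nu_r)$. Replace the arguments of $h$ by independent Gaussian vectors one at a time, starting from the last. This proves part 2.

By the same symmetry, $(\nu^k_t)_t$ is a martingale difference sequence. Hence
$$\mathbb E\|v_t\|^2=\sum_i\mathbb E\|\Phi_i\nu^k_{t-i}\|^2\le\operatorname{rms}(v)^2 .$$
A centred Gaussian vector $\sigma$ with $\mathbb E\|\sigma\|^2\le1$ satisfies $\mathbb Ee^{\|\sigma\|^2/4}\le\sqrt2$. By part 2, the test (4) therefore fails at level $k-1$ with probability at most $2\sqrt2\,e^{-\rho_{k-1}^2/4}$. That test fails whenever $k_t=k$. Cauchy–Schwarz and $\mathbb E\|\Phi_i\nu_t\|^4\le3(\mathbb E\|\Phi_i\nu_t\|^2)^2$ complete part 3. ∎

### Proof of Lemma 2

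*Step 1: a Hankel inequality.* Every filter satisfies
$$\sum_jb_j(\Phi)\lesssim\|\Phi_0\|+\|\Gamma_\Phi\|_* . \tag{13}$$
Indeed, $\Gamma_\Phi$ has block matrix $(\Phi_{a+a'+1})_{a,a'\ge0}$. For $j\ge2$, take the submatrix with $2^{j-2}\le a<2^{j-1}$ and $2^{j-1}\le a'<2^{j+1}$. It contains each $\Phi_i$, $i\in I_j$, exactly $2^{j-2}$ times. Its nuclear norm is at least its Frobenius norm, hence at least $b_j(\Phi)/\sqrt8$. Apply pinching separately to even and odd $j$. The terms $j=0,1$ are $\lesssim\|\Phi_0\|+\|\Gamma_\Phi\|$. This proves (13), and in particular $\sum_i\|T_i\|\lesssim d$.

Let $(e_i,e_i')$ be the at most $d$ pairs of unit singular vectors of $\Gamma_T$, viewed as functions on the circle. Let $\mu$ have density $\frac12\sum_i(\|e_i\|^2+\|e'_i\|^2)$ with respect to normalized arc length. Its mass is at most $d$. Since the singular values are at most $1$, every bounded scalar function $p$ satisfies
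$$\|p\,\Gamma_T\,p\|_*\le\sum_i\|pe_i\|_{L^2}\|\bar pe_i'\|_{L^2}\le\int|p|^2d\mu. \tag{14}$$

*Step 2: a cover of the circle.* A *ring* is a subset $\{z:r\le|z-c|\le R\}$ of the circle, with $|c|=1$ and $r\ge0$. Its *double* is $\{z:r/2\le|z-c|<2R\}$. We cover the circle by $G\lesssim\sqrt d\,\ell$ rings whose doubles have bounded overlap and mass at most $2\sqrt d$ each.

Choose a set $\mathcal P$ of at most $\sqrt d+3$ points, including $\pm1$, such that every arc between consecutive points has mass at most $\sqrt d$. Call these arcs *gaps*.

Call a nonempty proper subset of $\mathcal P$ a *cluster* if its diameter $\Delta$ and its distance $\Delta^*$ from the rest of $\mathcal P$ satisfy $16\Delta<\Delta^*$. Singletons are clusters. Two clusters are nested or disjoint, since otherwise each would have a larger diameter than the other. Hence there are at most $2|\mathcal P|$ clusters. For each one, pick a member $c$ and take the ring $\{4\Delta\le|z-c|\le\Delta^*/4\}$.

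The double of this ring meets $\mathcal P$ only if the cluster is a singleton, and then only in $c$. These doubles are pairwise disjoint:

- For disjoint clusters, $|c_1-c_2|\ge\max(\Delta_1^*,\Delta_2^*)$.
- If the first cluster is properly contained in the second, then $\Delta_1^*\le\Delta_2$. A point of the first double then has $|z-c_2|<\Delta_1^*/2+\Delta_2<2\Delta_2$.

Now let $z$ lie in none of these rings. Let $z_1\in\mathcal P$ be nearest to $z$, at distance $\varrho>0$. There is $z_2\in\mathcal P$ with $\varrho/20<|z_1-z_2|\le20\varrho$. Otherwise the points of $\mathcal P$ within $\varrho/20$ of $z_1$ would form a cluster with $\Delta\le\varrho/10$ and $\Delta^*\ge19\varrho$, whose ring contains $z$. The shorter arc from $z_1$ to $z_2$ therefore contains a gap whose chord has length between $\varrho/(20|\mathcal P|)$ and $20\varrho$. This gap lies within $21\varrho$ of $z$.

Fix a maximal $2^{-j}$-separated subset of the circle for each $j$. Choose $j$ with $\varrho/16<2^{-j}\le\varrho/8$, and a point $c$ of that subset with $|z-c|\le2^{-j}$. Add the ring with centre $c$, $r=0$ and $R=2^{-j}$.

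Each gap accounts for $O(\ell)$ values of $j$ and $O(1)$ centres per value, so $O(\sqrt d\,\ell)$ rings are added. Every point of the double of an added ring is at distance between $5\cdot2^{-j}$ and $19\cdot2^{-j}$ from $\mathcal P$. These doubles therefore avoid $\mathcal P$ and have bounded overlap. Finally, each double of either kind lies in the closure of at most two gaps, so it has mass at most $2\sqrt d$.

*Step 3: the filters.* Let $N\lesssim\ell$ be the least integer with $4^N\ge G+d$. For the $g$-th ring put
$$\varphi_g(z)=\frac{R^{2N}}{R^{2N}+|z-c|^{2N}}\cdot\frac{|z-c|^{2N}}{r^{2N}+|z-c|^{2N}},$$
omitting the second factor if $r=0$. Then $0\le\varphi_g\le1$. Moreover $\varphi_g\ge1/4$ on the ring, and $\varphi_g\le4^{-N}$ outside its double. Hence
$$\sum_g\varphi_g\lesssim1,\qquad\sum_g\varphi_g^2\ge\frac1{16},\qquad\int\varphi_g\,d\mu\lesssim\sqrt d .$$
By Fejér–Riesz, $\varphi_g=|p_g|^2$ for a filter $p_g$ of degree at most $2N$.

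On the circle, the functions $\bar p_g^{\,2}/\sum_{g'}\varphi_{g'}^2$ are bounded and rational. They have degree $O(GN)$ and a common denominator of degree $O(GN)$. Let $\beta$ be a real Blaschke product whose zeros are the zeros of this denominator in the open disc and their conjugates, with multiplicity. Then
$$q_g=\beta\,\bar p_g^{\,2}\Big/\sum_{g'}\varphi_{g'}^2$$
is a filter, and parts 1 and 2 hold.

The scalar Hankel operator of $p_g^2$ has norm at most $1$ and rank at most $4N$, so (13) gives the first bound of part 3. For the second, write $p=p_g$ and $T=\Gamma_T+\Pi_-T+\Pi_+T\Pi_+$. This gives
$$\Gamma_{p^2T}=\Pi_+p\,\Gamma_T\,p\,\Pi_-+\Gamma_pTp\,\Pi_-+\Pi_+p\,\Pi_+T\,\Gamma_p .$$
Here $\Gamma_p$ acts on $\mathbb C^m$-valued functions, with norm at most $1$ and rank at most $2Nm$. By (14), $\|\Gamma_{p^2T}\|_*\lesssim\sqrt d+Nm$. Apply (13). ∎

### Proof of Lemma 3

Part 1 follows from the maximal inequality and $f_t\le Y_t$.

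For part 2, define for $r\le t$
$$Y^\flat_r=\max_{0\le r'\le r}\frac{f_{r'}+\dots+f_r}{t-r'+1},\qquad\theta^\flat_r=\psi(Y^\flat_r)\,\mathbf 1\{r\le t^\circ\}.$$
The sequence $Y^\flat$ is nondecreasing and $Y^\flat\le Y$. So $\theta^\flat$ is nonincreasing and $\theta^\flat\ge\theta$.

Fix $j$. Call $r$ *bad* if $t-r\in I_j$ and $\theta^\flat_r-\theta_r>\delta$. Give a bad $r$ the index $a=\lceil\log\max(1,Y^\flat_r)\rceil\in\{0,\dots,H\}$. Then
$$Y^\flat_r\le e^a,\qquad Y_r>e^{a-1+\delta H}>2Y^\flat_r .$$
Let $[r',r]$ be a window attaining $Y_r$. If its length were at least $t-r$, we would have $Y_r\le2Y^\flat_r$. Hence its length is less than $t-r$, and $t-r'+1\le2^{j+2}$.

Let $r_a$ be the latest bad time of index $a$. The windows of all bad times of that index lie in one interval ending at $r_a$, on which $f$ has sum at most $2^{j+2}Y^\flat_{r_a}\le2^{j+2}e^a$. Apply the maximal inequality to $f$ restricted to this interval. It shows that there are at most $2^{j+2}e^{1-\delta H}$ such times. Sum over $a$. ∎

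### Proof of Lemma 4

Put $u=0$ in (7) and sum over an orthonormal basis of vectors $x$. This gives
$$\lambda\|DK_\lambda\|_F^2=d+\operatorname{tr}P(AA^\top-I)\le d,$$
which proves part 1.

Sum (7) along $x=\mathcal Xv$ and $u=(D^{-1}+T)v$. This gives $\|\mathcal Xv\|_{\ell^2}^2+\lambda\|(D^{-1}+T)v\|_{\ell^2}^2\le\lambda\|v\|_{\ell^2}^2$. Also $\|D^{-1}\|\le1$, and $\Gamma_T=\Gamma_{D^{-1}+T}$ factors through the $d$-dimensional state. This proves part 2.

By (7), the quantity in part 3 equals $\operatorname{tr}PW'$. Take independent $\xi\sim N(0,\Sigma')$ and $\xi'\sim N(0,\tau I)$. Put $x=\xi+\xi'$ and $u=\mathbb E[K\xi\mid x]$. Then $Ax+Bu=\mathbb E[F\xi+A\xi'\mid x]$. Jensen's inequality and $AA^\top\preceq I$ give
$$\mathbb E\|Ax+Bu\|_P^2\le\mathbb E\|x\|_P^2-\operatorname{tr}PW' .$$
By (6), $\mathbb E\|x\|^2\le1+\tau d$ and $\mathbb E\|u\|^2=\operatorname{tr}K\Sigma'(\Sigma'+\tau I)^{-1}\Sigma'K^\top\le1/\tau$. The right side of (7) is nonnegative, so $\operatorname{tr}PW'\le1+\tau d+\lambda/\tau$. Take $\tau=\sqrt{\lambda/d}$. ∎

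### Proof of Theorem 1

We work under (6). No implied constant or exponent below depends on $c_1,c_2,c_3$.

*Step 1: the monitored signals.* Take stationary expectations in (7) along the loop $u=Kx$. This gives $\lambda\operatorname{rms}(\zeta)^2\le1+\lambda$, so $\operatorname{rms}(\zeta)\le\sqrt2$.

Comparing coefficients shows that
$$\beta(F)(I-zF)^{-1}=\Pi_+\bigl[\bar\beta\,(I-zF)^{-1}\bigr].$$
The map $\Pi_+\bar\beta$ is a contraction on the Hardy space $\mathcal H^2$. Hence $\beta(F)\Sigma\beta(F)^\top\preceq\Sigma$ and $\operatorname{rms}(\zeta^{\rm late})\le\sqrt2$.

The same identity shows that the transfer function of $\zeta^{\rm early}$ is the entrywise orthogonal projection of that of $\zeta$ onto $\mathcal H^2\ominus\beta\mathcal H^2$. This space has dimension $\deg\beta$ and is invariant under the backward shift. Taking the remaining free response as the state, we see that $\zeta^{\rm early}$ has order at most $m\deg\beta\lesssim m\sqrt d\,\ell^2$. Also $\operatorname{rms}(\zeta^{\rm early})\le\sqrt2$. By Lemma 1(1),
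$$\|\zeta^{\rm early}_t\|\lesssim\sqrt m\,d^{1/4}\ell^{3/2}. \tag{15}$$

By Lemma 4(3) and (10), $\xi^\circ$ and $\mathcal X\zeta=\xi-\xi^\circ$ have rms $\lesssim(d\lambda)^{1/4}$. The signal $\beta(F)\xi$ is the state of the loop $F$ driven by $\beta(F)\nu^0$. Hence $\mathcal X\zeta^{\rm late}$ equals $\beta(F)\xi$ minus the state of the loop $F_\lambda$ driven by $\beta(F)\nu^0$. Lemma 4(3) applies with $W'=\beta(F)W\beta(F)^\top$ and gives $\operatorname{rms}(\mathcal X\zeta^{\rm late})\lesssim(d\lambda)^{1/4}$.

Scalar filters commute with $\mathcal X$, and $|\beta|=1$ and $\sum_g|q_g|^2\lesssim1$ on the circle. So the second monitored output has rms $\lesssim1$, and the third has rms $\lesssim(d\lambda)^{1/4}$. Both have order $M^{O(1)}$. By Lemma 1(1),
$$\|\zeta^g_t\|\le M^{O(1)},\qquad\|\xi^\circ_t\|,\ \|(\mathcal X\zeta^{\rm early})_t\|,\ \|(\mathcal X\zeta^g)_t\|\le M^{O(1)}\lambda^{1/4}. \tag{16}$$

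*Step 2: switching a channel off.* Variation of constants gives
$$K_\lambda F_\lambda^j=K_\lambda A^j+\sum_{i=1}^{j}T_i\,DK_\lambda A^{j-i}.$$
By Lemmas 2 and 4(1), $\|K_\lambda F_\lambda^j\|\lesssim d^{3/2}\lambda^{-1/2}$ for all $j\ge0$.

The value of $T(\zeta^g\mathbf 1_{[0,r)})$ at time $t$ is $K_\lambda(\mathcal X\zeta^g)_t$ if $t\le r$, and $K_\lambda F_\lambda^{t-r}(\mathcal X\zeta^g)_r$ otherwise. By (16), for all $r$ and $t$,
$$\bigl\|T(\zeta^g\mathbf 1_{[0,r)})_t\bigr\|,\quad\|(T\zeta^{\rm early})_t\|,\quad\|K_\lambda\xi^\circ_t\|\ \le\ M^{O(1)}\lambda^{-1/4}. \tag{17}$$

*Step 3: the hard bound.* By (12),
$$u^0=K_\lambda\xi^\circ+(D^{-1}+T)\zeta^{\rm early}+\operatorname{Re}\sum_g\bigl[D^{-1}p_g^2(\theta\zeta^g)+p_g^2T(\theta\zeta^g)\bigr]. \tag{18}$$
Fix $t$. If $\theta$ vanishes on $[0,t]$, the sum in (18) is zero at time $t$. Otherwise take $t^\circ$ and $\theta^\flat$ from Lemma 3.

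The times $r\le t^\circ$ with $t-r\in I_j$ all belong to the window defining $\langle\cdot\rangle_{j,t^\circ}$. Cauchy–Schwarz on each block $I_j$ therefore gives
$$\|p_g^2(\theta\zeta^g)_t\|\le\sum_jb_j(p_g^2)\langle\zeta^g\rangle_{j,t^\circ}.$$

In the last term of (18), write $\theta=\theta^\flat-(\theta^\flat-\theta)$. Since $\theta^\flat$ is nonincreasing with values in $[0,1]$, it is a convex combination of indicators $\mathbf 1_{[0,r)}$. By (17) and Lemma 2(3),
$$\|p_g^2T(\theta^\flat\zeta^g)_t\|\le M^{O(1)}\lambda^{-1/4}.$$
The difference $\theta^\flat-\theta$ lies in $[0,1]$ and vanishes after $t^\circ$. It exceeds $\delta$ at no more than $2^{j+1}\eta$ times of the $j$-th block. Using (16) at those times gives
$$\bigl\|p_g^2T\bigl((\theta^\flat-\theta)\zeta^g\bigr)_t\bigr\|\le\sum_jb_j(p_g^2T)\bigl(\delta\langle\zeta^g\rangle_{j,t^\circ}+M^{O(1)}\sqrt\eta\bigr).$$

Add these three estimates over $g$ and compare with (11). The sum in (18) has norm at most $X_{t^\circ}+M^{O(1)}(\lambda^{-1/4}+\sqrt\eta)$. Since $\theta_{t^\circ}>0$, we have $f_{t^\circ}<e^H$, that is, $X_{t^\circ}<4L\sqrt H$. With (15) and (17), this gives
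$$\|u^0_t\|\le O\bigl(\sqrt m\,d^{1/4}\ell^{3/2}\bigr)+4L\sqrt H+M^{O(1)}\bigl(\lambda^{-1/4}+\sqrt\eta\bigr). \tag{19}$$

*Step 4: the gate is rarely active.* The variable $X_t$ is a seminorm of $(\nu^0_0,\dots,\nu^0_t)$, so $f_t$ is a convex function of that vector. By Lemma 1(2), we may bound $\mathbb Ef_t$ as if $\nu^0_r=W^{1/2}a_r$, with $a=(a_0,\dots,a_t)$ standard Gaussian.

By Lemma 2(3), for each $g$ the weights in (11) sum to $O(\ell)$. In the Gaussian case, therefore,
$$\mathbb EX_t\lesssim\ell\sum_g\operatorname{rms}(\zeta^g)\lesssim\ell\sqrt G\lesssim\ell\sqrt H,$$
provided $c_3\ge1$.

Let $\Phi$ be the filter from $a$ to $\zeta^{\rm late}$, and let $\hat a(z)=\sum_ra_rz^r$. At every time $r$ we have $\|\zeta^g_r\|\le\int|q_g|\,\|\Phi\|\,\|\hat a\|$, with integration over the circle in normalized arc length. Hence
$$X_t\lesssim\ell\int\sum_g|q_g|\,\|\Phi\|\,\|\hat a\|\lesssim\ell\,\operatorname{rms}(\zeta^{\rm late})\,\|a\|\lesssim\ell\|a\| .$$
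Fix $c_2$ so large that $X_t$ is $L$-Lipschitz in $a$ and has Gaussian mean at most $L\sqrt H$. Gaussian concentration gives
$$\mathbb Ef_t\le e^{H+H/2-3H}\le e^{-H}.$$
By Lemma 3(1), $\mathbb E\,\#\{0\le r<t:\theta_r<1\}\le te^{-H}$.

*Step 5: the cost.* By (10) and (12),
$$x^0-\xi=\operatorname{Re}\sum_g\mathcal Xp_g^2\bigl((\theta-1)\zeta^g\bigr).$$
A causal filter $\Phi$ has $\ell^2$ gain at most $\|\Phi\|_\infty$ on every interval $[0,t)$. Lemma 4(2), (16) and Step 4 give
$$\frac1t\sum_{r<t}\mathbb E\|x^0_r-\xi_r\|_Q^2\le M^{O(1)}\lambda e^{-H}. \tag{20}$$

Choose $c_1$ so that the term containing $\lambda^{-1/4}$ in (19) is at most $1$. We have $e^{-H}\le e^{-\delta H}\le M^{-c_3}$ and $\eta\le c_3M^{O(1)-c_3}$. Choose $c_3\ge2$ so that the term containing $\sqrt\eta$ is at most $1$ and the right side of (20) is at most $(\varepsilon/5)^2$.

With these constants fixed, $L\sqrt H\lesssim\sqrt m\,d^{1/4}\ell^{3/2}$. So (8) and (19) give the input bound.

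By Lemma 1(3), $\mathbb E\|\xi_t\|_Q^2\le1$. Now $\hat x=\xi+(x^0-\xi)+\sum_{k\ge1}x^k$. The triangle inequality, (9) and (20) bound the cost by $(1+\varepsilon/5+\varepsilon/9)^2\le1+\varepsilon$.

Finally, $\xi^\circ$ and $v$ are bounded by deterministic constants, by (15) and (16), and hence so is $x^0$. Together with (9), this gives $\sup_t\mathbb E\|x_t\|^2<\infty$. ∎

### Proof of Lemma 5

*The linear controller.* Take $u=K_ox^o$ with $K_o=-b^\top A_o$, and put $F_o=(I-hbb^\top)A_o$. The frequencies are distinct and lie in $(0,\pi)$, so the Cesàro mean of $A_o^tbb^\top(A_o^\top)^t$ is $I/2$. Hence the equation $Z_o-A_oZ_oA_o^\top=2I-4bb^\top$ has a symmetric solution. For $\bar\Sigma=2I+hZ_o$ we obtain
$$\bar\Sigma-F_o\bar\Sigma F_o^\top=2hI+O_n(h^2),$$
where $O_n$ may depend on everything except $h$. For small $h$, the matrix $F_o$ is therefore Schur stable, and the stationary covariance of $x^o$ is at most $3I$. In particular (A1) holds, $\mathbb E\|x^o\|^2\le6n$ and $\mathbb Eu^2\le3n$.

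Let $V$ solve $VA_o=A_sV+B_sK_o$. Evaluate this equation on an orthonormal eigenbasis of $A_o$ and use $\gamma(\omega_j)\le1$. This gives $\|Q_s^{1/2}V\|_F^2\le\|K_o\|^2=n$, so $\mathbb E\|Vx^o\|_{Q_s}^2\le3n$.

The difference $e=x^s-Vx^o$ satisfies $e_t=A_se_{t-1}-V(hbu_{t-1}+\nu^o_t)$, where $\nu^o$ is the oscillator noise. Hence $\mathbb E\|e\|^2=O_n(h)$. For small $h$ the total cost is at most $10n$, so $S(10n)\le\sqrt{3n}$.

*Bounded inputs.* Let $u$ be any input process with $|u_t|\le u_{\max}$ and cost at most $20n$. Put $\tau=\lceil100/h\rceil$, so that $100\le h\tau\le101$. On a window $t_0\le t<t_0+\tau$, write $\tilde u(\omega)=\tau^{-1}\sum_tu_te^{-\mathrm i\omega t}$, and likewise $\tilde x^s(\omega)$.

Let $\vartheta_j$ be the argument of $\tilde u(\omega_j)$. Consider the Riesz product
$$R_t=\prod_{j=1}^n\bigl(1+\cos(\omega_jt+\vartheta_j)\bigr)\ge0 .$$
For small $h$, its mean over the window is at most $2$, uniformly in $t_0$ and in the phases. So the mean of $u_tR_t$ is at most $2u_{\max}$. Expanding the product and using $|\tilde u(0)|\le u_{\max}$ gives, on every sample path,
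$$\sum_j|\tilde u(\omega_j)|\le3u_{\max}+\sum_{\omega\in\Omega}|\tilde u(\omega)|. \tag{21}$$

Multiply the recursion for $x^s$ by $e^{-\mathrm i\omega t}$ and average over the window. This gives
$$\gamma(\omega)|\tilde u(\omega)|\le\|Q_s^{1/2}\tilde x^s(\omega)\|+O_n(1/\tau)\bigl(\|x^s_{t_0}\|_{Q_s}+\|x^s_{t_0+\tau}\|_{Q_s}\bigr).$$
Let $\overline{\mathbb E}$ denote the upper Cesàro limit, over $t_0$, of the expectation. For small $h$, the cost bound yields $\gamma(\omega)\overline{\mathbb E}|\tilde u(\omega)|\le2\sqrt{20n}$. Since $|\Omega|\le3^n$, the last sum in (21) has $\overline{\mathbb E}$ at most $n/200$.

Identify the $j$-th oscillator and its noise with complex numbers $x^{(j)}$ and $\nu^{(j)}$. Its recursion gives
$$\Bigl|\sum_{t=t_0+1}^{t_0+\tau}e^{-\mathrm i\omega_jt}\nu^{(j)}_t\Bigr|\le|x^{(j)}_{t_0}|+|x^{(j)}_{t_0+\tau}|+h\tau|\tilde u(\omega_j)| .$$
The left side has mean $\sqrt{\pi h\tau/2}\ge\sqrt{50\pi}$. By Cauchy–Schwarz, $\overline{\mathbb E}\sum_j|x^{(j)}_{t_0}|\le n\sqrt{20}$. Summing over $j$ and using (21),
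$$n\sqrt{50\pi}\le2n\sqrt{20}+101\,(3u_{\max}+n/200).$$
Hence $u_{\max}\ge n/100$. Causality of $u$ was not used. ∎

### Proof of Theorem 2

Take $J=10n$. Lemma 5 gives $U(2J)\ge\sqrt n\,S(J)/(100\sqrt3)$ and $S(J)<\infty$. Since $U(2J)>0$, Theorem 1 with $\varepsilon=1$ gives $S(J)>0$. In Example 1, $\sqrt n=(d/2)^{1/4}$. In Example 2, $\sqrt n\ge\sqrt{d/5}$. These give the two stated bounds. ∎
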